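# Learning Reduced-Rank Hidden Markov Models at a Rate Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral algorithm for Reduced-Rank Hidden Markov Models (RR-HMMs) learns the law of $t$ consecutive observations to $L_1$ error $\epsilon$ from order $t^2/\epsilon^2$ triples. Later analyses of spectral learning keep the factor $t^2$. We give a polynomial-time algorithm that needs only $\tilde O(t/\epsilon^2)$ observed symbols, arranged in independent windows of length logarithmic in $t$. It solves one convex likelihood problem over a Taylor expansion around the spectral estimate. It needs no mixing or positivity assumption, and it applies to every $k$-dimensional Predictive State Representation whose matrix of pair probabilities has rank $k$. For stationary processes on $n$ symbols the leading term is $\tilde O(n^2k^4t/\epsilon^2)$, with no polynomial dependence on any singular value. For fixed conditioning, a variant is optimal in $n$, $t$ and $\epsilon$ up to logarithms. We also determine the minimax sample complexity of learning from triples, and show that logarithmic windows are necessary to escape the factor $t^2$.

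## 1 Introduction

Sequence models are often fitted to short stretches of data and then asked to predict or simulate much longer ones. It therefore matters how fast the training set must grow with the horizon $t$. For Hidden Markov Models (HMMs), the two standard families of estimators give different answers. Likelihood methods control an information divergence per step, so their errors add in squares and they need data linear in $t$. However, maximizing the likelihood is hard in general [1]. Spectral methods use only linear algebra, but their errors add linearly and their guarantees are quadratic in $t$.

The basic spectral guarantee is due to Hsu, Kakade and Zhang [2]. Siddiqi, Boots and Gordon [3] (SBG) extended it to HMMs whose transition matrix $T=RS$ has rank $k$. Let $O$ be the observation matrix and $\sigma$ the $k$th singular value of the matrix of pair probabilities. Let $n_0(\varepsilon)$ be the least number of symbols carrying mass at least $1-\varepsilon$ at time 2. Under conditions on $R$, $S$, $O$ and the initial distribution, SBG's main theorem gives $L_1$ error $\epsilon$ with probability $1-\eta$ from

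$$
N\ \ge\ C\,\frac{t^2}{\epsilon^2}\left(\frac{k}{\sigma_k(OR)^2\sigma^4}+\frac{k\,n_0(\varepsilon)}{\sigma_k(OR)^2\sigma^2}\right)\log\frac1\eta \tag{1}
$$

independent triples, where $\varepsilon=\sigma_k(OR)\sigma\epsilon/(4t\sqrt k)$. The most general extension we know, by Fanizza et al. [4], is also quadratic in $t$.

We show that the linear rate can be had in polynomial time. The spectral estimate is accurate to order $N^{-1/2}$. A Taylor expansion of order $r$ around it therefore gives a *linear* space of functions that approximates the law of a short window to order $N^{-(r+1)/2}$. The likelihood is concave on this space. The process also forgets its past quickly, so a model of short windows can be extended to any horizon.

The table lists the total number of observed symbols at constant confidence. Here $\kappa\le 1/\sigma$ is a conditioning parameter, and $\kappa\le\sqrt k/\sigma_k(OR)$ under SBG's conditions.

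| Result | Data | Observed symbols |
|---|---|---|
| Theorem 3, $r=1$ | windows of length $\tilde O(\kappa^2)$ | $\tilde O\big(n\,\mathrm{poly}(1/\sigma)\,t/\epsilon^2\big)$ |
| Theorem 3, $r=2$, stationary | windows of length $\tilde O(\kappa^2)$ | $\tilde O\big(n^2k^4\,t/\epsilon^2+n\,\mathrm{poly}(1/\sigma)\,(t/\epsilon^2)^{2/3}\big)$ |
| Theorem 4 | triples | $O\big(\kappa^2n_0\,t^2/(\sigma^2\epsilon^2)\big)$ |

The last row removes the first term of (1) for SBG's own algorithm. Theorem 5 shows that no learner using triples does better in the worst case. Proofs are in Appendix I, and the hard instances are in Appendix II.

## 2 Reduced-Rank Hidden Markov Models

Observations take values in $[n]=\{1,\dots,n\}$. An RR-HMM has $m$ hidden states and column-stochastic matrices $O\in\mathbb R^{n\times m}$ and $T=RS$, with $R\in\mathbb R^{m\times k}$ and $S\in\mathbb R^{k\times m}$. Its initial distribution is $\pi=R\pi_l$. We work with a larger class, the Predictive State Representations (PSRs) or observable operator models [5].

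**Definition 1.** A process on $[n]$ is a *$k$-dimensional PSR* if there are $z_1,z_\infty\in\mathbb R^k$ and $W_x\in\mathbb R^{k\times k}$ such that, for all $t\ge0$,

$$\Pr[x_1,\dots,x_t]=z_\infty^{\mathsf T}W_{x_t}\cdots W_{x_1}z_1 .$$

An RR-HMM has this form with $z_1=\pi_l$, $z_\infty=R^{\mathsf T}\mathbf 1$ and $W_x=S\,\mathrm{diag}(O_{x,\cdot})R$. As in SBG, set

$$[P_1]_i=\Pr[x_1=i],\quad [P_{2,1}]_{ij}=\Pr[x_2=i,x_1=j],\quad [P_{3,x,1}]_{ij}=\Pr[x_3=i,x_2=x,x_1=j].$$

### 2.1 Conditioning

For a string $u=u_1\dots u_j$ write $W_u=W_{u_j}\cdots W_{u_1}$. A vector $z\in\mathbb R^k$ assigns the signed weight $\mu_z(u)=z_\infty^{\mathsf T}W_uz$ to $u$. Define $F\in\mathbb R^{n\times k}$ and a norm by

$$Fz=(\mu_z(x))_{x\in[n]},\qquad \|z\|_*=\sup_{j\ge0}\sum_{u\in[n]^j}|\mu_z(u)| .$$

Thus $Fz$ is the effect of $z$ on the next symbol, and $\|z\|_*$ measures its effect on the whole future. For an RR-HMM, $F=OR$.

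**Condition 2.** The process is a $k$-dimensional PSR with $\sigma_k(P_{2,1})\ge\sigma>0$. Moreover, $\kappa\le1/\sigma$ satisfies $\|z\|_*\le\kappa\|Fz\|_2$ for all $z$.

The second sentence only names a constant. By Lemma 6 it always holds with $\kappa=1/\sigma$. For an RR-HMM with $\|R\|_1\le1$, as SBG assume, it holds with $\kappa=\min\{1/\sigma,\sqrt k/\sigma_k(OR)\}$. So Condition 2 follows from SBG's conditions. It implies $\kappa\ge1$. It also implies $k\le1/\sigma$, because the singular values of $P_{2,1}$ sum to at most 1.

## 3 Learning Reduced-Rank HMMs

Throughout, $C$ and $c$ are positive absolute constants whose values may change between occurrences. For a function $q$ on a finite set, $\|q\|_1=\sum_u|q(u)|$, and $q_+,q_-$ are its positive and negative parts. We count arithmetic operations on reals, with SVD as a primitive.

### 3.1 The Algorithm

We start from SBG's algorithm LEARN-RR-HMM. It forms empirical estimates $\hat P_1,\hat P_{2,1},\hat P_{3,x,1}$ from $N$ triples. With $\hat U$ the top $k$ left singular vectors of $\hat P_{2,1}$, it returns

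$$\hat b_1=\hat U^{\mathsf T}\hat P_1,\qquad \hat b_\infty=(\hat P_{2,1}^{\mathsf T}\hat U)^+\hat P_1,\qquad \hat B_x=\hat U^{\mathsf T}\hat P_{3,x,1}(\hat U^{\mathsf T}\hat P_{2,1})^+ .$$

Collect these in $\hat\theta\in\mathbb R^d$, where $d=nk^2+2k$. For any parameter vector $\theta=(b_\infty,\{B_x\},b_1)$ write $p_\theta(u)=b_\infty^{\mathsf T}B_ub_1$.

A *window* is a draw from the law $p$ of $(x_1,\dots,x_w)$, where $w=2L+1$. The new algorithm receives $2N$ independent windows, the numbers $k,\sigma,\kappa,\eta$, and an order $r\in\{1,2\}$.

**REFINE-RR-HMM.**

1. *Spectral estimate.* Compute $\hat\theta$ from the first three symbols of the first $N$ windows. Let $N_x$ count the triples with middle symbol $x$. With $\Lambda=\ln(20n/\eta)$ and a large absolute constant $C_0$, set
$$\beta_x=\frac{C_0}{\sigma^2}\cdot\frac{\sqrt{N_x\Lambda}+\Lambda}{N},\qquad \beta=\sum_x\beta_x,\qquad K=3k\kappa,\qquad \zeta=2K\big((w+2)K\beta\big)^{r+1}.$$

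2. *Taylor space.* Let $\mathcal L$ be the span of the functions $u\mapsto\partial^\alpha_\theta\, p_\theta(u)|_{\theta=\hat\theta}$ on $[n]^w$, over all $|\alpha|\le r$. Its dimension is at most $D=\binom{d+r}{r}$.

3. *Envelope.* The product $\hat b_\infty^{\mathsf T}\hat B_{u_w}\cdots\hat B_{u_1}\hat b_1$ has $w+2$ factors, which we call slots. Give the slot of $\hat B_{u_i}$ the radius $\beta_{u_i}$, and give each end slot the radius $\beta$. For a set $I$ of slots, form the matrix product over each maximal run of consecutive slots outside $I$. Let $s_I(u)$ be the product of the spectral norms of these matrices and the radii of the slots in $I$. Put $s=\sum_{|I|>r}s_I$.

4. *Sparse norm.* Compute weights $\omega\ge0$ on polynomially many strings such that $\|q\|_\omega=\sum_u\omega(u)|q(u)|$ satisfies
$$\|q\|_1\le\|q\|_\omega\le(1+1/N)\|q\|_1\qquad\text{for all }q\in\mathcal L. \tag{2}$$

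5. *Convex likelihood.* Let $X_1,\dots,X_N$ be the remaining windows. Find $\hat q$ with objective value within 1 of the optimum of
$$\max_{q\in\mathcal L}\ \sum_{i=1}^N\ln\big(q(X_i)+s(X_i)\big)\quad\text{subject to}\quad\|q\|_\omega\le(1+1/N)(1+\zeta). \tag{3}$$
The logarithm of a nonpositive number is $-\infty$.

6. *Rounding.* For a prefix $h$, let $\hat q(h)$ be the sum of $\hat q$ over all completions of $h$. Return the distribution $Q$ on $[n]^w$ with conditionals
$$Q(x\mid h)=\frac{\hat q(hx)_+}{\sum_y\hat q(hy)_+}.$$

A conditional distribution with zero denominator is taken to be uniform.

### 3.2 Inference in the Refined Model

The distribution $Q$ defines a process $\widehat{\Pr}$ as follows. Draw the first $w$ symbols from $Q$, and then continue in blocks of $L$ symbols. If the last $L$ symbols are $u$, draw the next block from the law under $Q$ of positions $L+2,\dots,2L+1$, given that positions $2,\dots,L+1$ equal $u$.

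This conditional is a ratio of two sums of $n$ prefix probabilities of $Q$, and Lemma 11 computes those efficiently. Hence sampling, sequence probabilities and next-symbol prediction all take time polynomial in $n$, $k$, $L$ and the sequence length.

### 3.3 Theoretical Guarantees

Put $\Gamma=1$ if the process is stationary, and $\Gamma=1/\sigma$ otherwise.

**Theorem 3 (Linear rate).** *There is an absolute constant $C$ with the following property. Assume Condition 2, and let $\epsilon,\eta\in(0,1)$, $t\ge1$ and $r\in\{1,2\}$. Set*

$$L=\left\lceil 64\kappa^2\ln\frac{400t}{\sigma\epsilon^2}\right\rceil,\qquad \Phi=\frac{\Gamma\lceil t/L\rceil}{\epsilon^2},$$

*and suppose*

$$N\ge C\left((nk^2)^r\,\Phi+\frac{nk^2\kappa^2L^2}{\sigma^4}\,(k\kappa\Phi)^{2/(r+1)}\right)\ln\frac{2n\Phi}{\eta}.$$

*Then with probability at least $1-\eta$, REFINE-RR-HMM runs in time polynomial in $n,k,L,N,\log(1/\eta)$ and returns a process satisfying*

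$$\sum_{x_1,\dots,x_t}\big|\Pr[x_1,\dots,x_t]-\widehat{\Pr}[x_1,\dots,x_t]\big|\le\epsilon .$$

The algorithm reads $2N(2L+1)$ symbols, and $L\Phi\le\Gamma(t+L)/\epsilon^2$. Since $k,\kappa,\Gamma\le1/\sigma$, this gives the first two rows of the table.

The next result concerns the unmodified spectral algorithm.

**Theorem 4 (Sharp form of SBG Theorem 2).** *Assume Condition 2. Let $\epsilon,\eta\in(0,1)$, $t\ge1$ and $\varepsilon=\sigma\epsilon/(4t\kappa)$. Suppose LEARN-RR-HMM receives*

$$N\ge C\,\frac{t^2\kappa^2}{\epsilon^2\sigma^2}\left(n_0(\varepsilon)+\ln\frac1\eta\right)$$

*independent triples. Then with probability at least $1-\eta$ we have $\sum_{u\in[n]^t}|\Pr[u]-p_{\hat\theta}(u)|\le\epsilon$.*

Taking $\kappa\le\sqrt k/\sigma_k(OR)$ recovers the second term of (1) without the first.

### 3.4 Lower Bounds

Say that a learner *succeeds* for $(n,k,\sigma,\kappa)$ if it achieves $L_1$ error at most $\epsilon$ at horizon $t$, with probability at least $2/3$, on every rank-$k$ RR-HMM over $[n]$ that satisfies Condition 2. Its running time is unrestricted.

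**Theorem 5.** *There are absolute constants $c,C$ such that the following hold for all $\epsilon\le c$.*

*(a) Let $k=7$, $n\ge C$, $40\le\kappa\le1/\sigma$ and $t\ge5$. A successful learner that sees $N$ triples needs*

$$N\ge c\,\frac{t^2\kappa^2n}{\epsilon^2\sigma^2}.$$

*(b) Let $k=n=2$, $\kappa\ge4$, $\sigma=\kappa^{-2}$ and $t\ge C\kappa^2\ln(1/\epsilon)$. A successful learner that sees $N$ windows of length $w$ needs*

$$N\ge c\,\frac{t^2}{\epsilon^2w^2}\,e^{-24w/\kappa^2}.$$

*This holds even if the process is known to be stationary.*

*(c) Let $k=1$, $n\ge C$, $\sigma=1/4$ and $\kappa=2$. A successful learner must see at least $c\,nt/\epsilon^2$ symbols, whatever the window length.*

Since $n_0\le n$, part (a) shows that Theorem 4 is minimax optimal in $t,\epsilon,n,\sigma,\kappa$ simultaneously. By part (b), achieving even $N\le t^{3/2}$ for large $t$ requires windows of length $\Omega(\kappa^2\log t)$, the order used in Theorem 3. By part (c), Theorem 3 with $r=1$ is optimal in $n,t,\epsilon$ for fixed $\sigma$, up to logarithms.

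## 4 Related Work

### 4.1 Spectral Learning

SBG left finite-sample bounds for general PSRs open. Fanizza et al. [4] prove such bounds, including for quantum models. Their guarantee requires local moments accurate to order $\epsilon\sigma^3/t$, up to dimension factors, which leads to $t^2/(\epsilon^2\sigma^6)$ samples. They propagate errors in a norm defined by the process itself, and $\|\cdot\|_*$ is a classical form of that idea.

Kakade et al. [6] and Liu and Moitra [7] learn low-rank sequence distributions from conditional queries, a stronger form of access than ours. With ordinary samples and no conditioning assumption, HMMs can encode noisy parity [8].

### 4.2 Likelihood Methods and Other Ingredients

Han, Jiang and Wu [9] attain the optimal prediction risk for $m$-state HMMs with no conditioning assumption. Their running time is $N^{O(m^2+mn)}$, which is polynomial only for fixed $m$ and $n$.

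Refining a moment estimate by local use of the likelihood goes back to Le Cam's one-step estimator. Mattila et al. [10] prove asymptotic efficiency of such a step for HMMs with a known observation matrix. Our refinement expands the probabilities instead of their logarithms, so it remains valid when some probabilities vanish. To our knowledge, Theorem 3 is the first guarantee for this class that is subquadratic in $t$ and has running time polynomial in all parameters.

Several ingredients of the proof come from earlier work.

- Golowich, Moitra and Rohatgi [11] proved exponential forgetting for observable HMMs, and Uehara et al. [12] adapted it to low-rank transitions. Lemma 9 is a version for PSRs. The use of a square-root potential comes from [11].
- Step 4 uses $\ell_1$ row sampling [13, 14]. Sparsifying one layer at a time is the domain-reduction idea of Bhattacharyya et al. [15].
- Lemma 12 begins with the usual bracketing argument for maximum likelihood [16].
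- Lemma 7 is a form of the known chain rule for Hellinger distance [17].

## 5 Discussion

The factor $t^2$ in (1) is unavoidable for triples and disappears with logarithmic windows, even for efficient learners. Several gaps remain.

The model has $O(nk^2)$ parameters, while our conditioning-free leading term is $n^2k^4$. We do not know whether $nk^2$ is attainable in polynomial time. We have not optimized the powers of $1/\sigma$ in Theorem 3, so it improves on Theorem 4 only once $t$ exceeds a polynomial in the other parameters.

The refined model is a valid stochastic process, but in general it is not a rank-$k$ RR-HMM. We have also not treated misspecified models, continuous observations or a single dependent trajectory.

## References

[1] N. Abe and M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 1992.

[2] D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. arXiv:0811.4413.

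[3] S. Siddiqi, B. Boots and G. Gordon. Reduced-rank hidden Markov models. arXiv:0910.0902.

[4] M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé and A. Winter. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516.

[5] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 2000.

[6] S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753.

[7] A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536.

[8] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 2006.

[9] Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

[10] R. Mattila, C. Rojas, V. Krishnamurthy and B. Wahlberg. Asymptotically efficient identification of known-sensor hidden Markov models. arXiv:1702.00155.

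[11] N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

[12] M. Uehara, A. Sekhari, J. Lee, N. Kallus and W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.

[13] A. Dasgupta, P. Drineas, B. Harb, R. Kumar and M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing*, 2009.

[14] M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. arXiv:1412.0588.

[15] A. Bhattacharyya, G. Cormode, Y. Fu and K. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707.

[16] W. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.

[17] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.

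## Appendix I: Proofs

### I.1 Preliminaries

Let $\nu$ be the law of $(x_2,x_3,\dots)$. Then $\nu=\mu_{z_\nu}$ for $z_\nu=\sum_xW_xz_1$. Let $G\in\mathbb R^{k\times n}$ have columns $W_jz_1$. Definition 1 gives

$$P_{2,1}=FG,\qquad P_{3,x,1}=FW_xG,\qquad P_1=Fz_1,\qquad P_1^{\mathsf T}=z_\infty^{\mathsf T}G. \tag{4}$$

**Lemma 6 (State space).** *If $\sigma_k(P_{2,1})\ge\sigma>0$, then $F$ is injective and the following hold for all $z$.*

1. *$\mu_z(u)=\sum_x\mu_z(ux)$ and $|\mu_z(u)|\le\sigma^{-1}\|Fz\|_2\,\nu(u)$. In particular, if $\mu_z$ is a probability law then $\mu_z\le\nu/\sigma$.*
2. *$\|Fz\|_2\le\|Fz\|_1\le\|z\|_*\le\sigma^{-1}\|Fz\|_2$.*
3. *$|z_\infty^{\mathsf T}z|\le\|z\|_*$, $\ \sum_x\|W_xz\|_*=\|z\|_*$ and $\|z_1\|_*=1$.*
4. *For an RR-HMM with $\|R\|_1\le1$, we have $\|z\|_*\le\sqrt k\,\|Fz\|_2/\sigma_k(OR)$.*

*Proof.* Since $FG$ has rank $k$, the map $F$ is injective and has the same range as $P_{2,1}$. Put $a=P_{2,1}^+Fz$. Then $FGa=Fz$, so $Ga=z$, and $\|a\|_\infty\le\|a\|_2\le\|Fz\|_2/\sigma$. Therefore

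$$\mu_z(u)=\sum_ja_j\Pr[x_1=j,\ x_2\cdots x_{|u|+1}=u],$$

which gives claim 1. By claim 1, the sums defining $\|z\|_*$ are nondecreasing in $j$ and at most $\|Fz\|_2/\sigma$. Claims 2 and 3 follow.

For claim 4, let $A_x=T\,\mathrm{diag}(O_{x,\cdot})$. Then $RW_x=A_xR$, so $\mu_z(u)=\mathbf 1^{\mathsf T}A_uRz$. The $A_x$ are nonnegative and sum to $T$. Hence $\|z\|_*\le\|Rz\|_1\le\sqrt k\|z\|_2\le\sqrt k\|ORz\|_2/\sigma_k(OR)$. ∎

For nonnegative functions write $H^2(f,g)=\sum(\sqrt f-\sqrt g)^2$. Then $H$ is a metric, it does not increase under marginalization, and $H^2(f,g)\le\|f-g\|_1$. For two joint distributions $f,g$ of a pair $(u,v)$,

$$\sum_uf(u)\,H^2\big(f(\cdot\mid u),g(\cdot\mid u)\big)\le4H^2(f,g). \tag{5}$$

Indeed, the left side is $H^2(f,g')$ for $g'(u,v)=f(u)g(v\mid u)$. The distance $H(g,g')$ equals the distance between the marginals, which is at most $H(f,g)$.

**Lemma 7 (Chain rule).** *Let $P$ and $P'$ be laws of a finite sequence of blocks. Let $H_j^2$ be the squared Hellinger distance between their conditional laws of block $j$ given the earlier blocks, and put $\mathcal H=\sum_j\mathbb E_PH_j^2$. Then $\|P-P'\|_1\le4\sqrt{\mathcal H}+10\mathcal H$.*

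*Proof.* Under $P$, write the $j$th conditional likelihood ratio of $P'$ to $P$ as $(1+\xi_j)^2$, with $\xi_j\ge-1$. Given the earlier blocks, $\xi_j$ has mean $-H_j^2/2$ and second moment at most $H_j^2$. Orthogonality of martingale differences gives $\mathbb E|\sum_j\xi_j|\le\sqrt{\mathcal H}+\mathcal H/2$. Next,

$$\Big(1-\prod_j(1+\xi_j)^2\Big)_+\le2\Big|\sum_j\xi_j\Big|+4\sum_j\xi_j^2 .$$

This is immediate if some $\xi_j<-1/2$. Otherwise it follows from $\ln(1+\xi)\ge\xi-\xi^2$ and $1-e^y\le-y$. The left side has expectation $\frac12\|P-P'\|_1$. ∎

We also use the following standard bound [2, Proposition 19]. If $\hat f$ is the empirical distribution of $N$ independent draws from $f$, then for every $\lambda>0$,

$$\Pr\big[\|\hat f-f\|_2>(1+\sqrt\lambda)/\sqrt N\big]\le e^{-\lambda}. \tag{6}$$

From here on we assume Condition 2.

### I.2 Perturbation of the Spectral Estimate

Write $e=\hat P_1-P_1$, $E=\hat P_{2,1}-P_{2,1}$ and $E_x=\hat P_{3,x,1}-P_{3,x,1}$. Their Frobenius norms are $\epsilon_1$, $\epsilon_{2,1}$ and $\epsilon_{3,x,1}$. Put $\hat G=\hat U^{\mathsf T}\hat P_{2,1}$ and

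$$\delta_0=1.02\,\frac\kappa\sigma(\epsilon_1+\epsilon_{2,1}),\qquad \delta=1.02\,\frac\kappa\sigma\Big(\epsilon_{2,1}+\sum_x\epsilon_{3,x,1}\Big).$$

**Lemma 8.** *Suppose $\epsilon_{2,1}\le\sigma/100$. Then $\|\hat G^+\|_2\le1/(0.99\sigma)$, and the process has a representation $\theta=(b_\infty,\{B_x\},b_1)$ in which*

$$\|z\|_2\le\|Fz\|_2\le1.002\|z\|_2,\qquad \|z\|_2\le\|z\|_*\le1.002\,\kappa\|z\|_2, \tag{7}$$

$$\hat B_x-B_x=(\hat U^{\mathsf T}E_x-B_x\hat U^{\mathsf T}E)\hat G^+,\qquad \hat b_\infty^{\mathsf T}-b_\infty^{\mathsf T}=(e^{\mathsf T}-b_\infty^{\mathsf T}\hat U^{\mathsf T}E)\hat G^+,\qquad \hat b_1-b_1=\hat U^{\mathsf T}e. \tag{8}$$

*Consequently, for all $z$,*

$$\sum_x\|(\hat B_x-B_x)z\|_*\le\delta\|z\|_*,\qquad |(\hat b_\infty-b_\infty)^{\mathsf T}z|\le\delta_0\|z\|_*,\qquad \|\hat b_1-b_1\|_*\le\delta_0. \tag{9}$$

*Proof.* Weyl's inequality gives $\sigma_k(\hat G)=\sigma_k(\hat P_{2,1})\ge0.99\sigma$. Let $U$ be an orthonormal basis of the range of $P_{2,1}$. Since $\hat U=\hat P_{2,1}\hat G^+$,

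$$\|(I-UU^{\mathsf T})\hat U\|_2=\|(I-UU^{\mathsf T})E\hat G^+\|_2\le1/99 .$$

So the square matrix $\hat U^{\mathsf T}U$ has smallest singular value at least $0.999$, and $\hat U^{\mathsf T}F$ is invertible. Change basis in $\mathbb R^k$ so that $\hat U^{\mathsf T}F=I$, and call the resulting parameters $\theta$. Then (7) follows from Lemma 6 and Condition 2.

In this basis, (4) gives $\hat G=G+\hat U^{\mathsf T}E$, $\ \hat U^{\mathsf T}P_{3,x,1}=B_xG$ and $\hat U^{\mathsf T}P_1=b_1$. Since $\hat G\hat G^+=I$,

$$\hat B_x-B_x=(\hat U^{\mathsf T}\hat P_{3,x,1}-B_x\hat G)\hat G^+=(\hat U^{\mathsf T}E_x-B_x\hat U^{\mathsf T}E)\hat G^+ .$$

The identity for $\hat b_\infty$ follows in the same way from $P_1^{\mathsf T}=b_\infty^{\mathsf T}G$. The one for $\hat b_1$ is immediate.

Now put $y=\hat G^+z$, so that $\|y\|_2\le\|z\|_*/(0.99\sigma)$. By claim 3 of Lemma 6, summing over $x$ removes the operators $B_x$ at no cost:

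$$\sum_x\|(\hat B_x-B_x)z\|_*\le\sum_x\|\hat U^{\mathsf T}E_xy\|_*+\|\hat U^{\mathsf T}Ey\|_*\le\delta\|z\|_* .$$

The other two bounds in (9) follow from (7), (8) and $|b_\infty^{\mathsf T}v|\le\|v\|_*$. ∎

### I.3 Proof of Theorem 4

The variance of each entry of $\hat P_{3,x,1}$ is at most its mean divided by $N$. Also, the Frobenius norm is at most the sum of absolute entries. Hence

$$\mathbb E\,\epsilon_{3,x,1}\le\min\big\{\sqrt{\nu(x)/N},\ 2\nu(x)\big\}.$$

Use the first bound for the $n_0(\varepsilon)$ most likely symbols and the second for the rest. This gives $\mathbb E\sum_x\epsilon_{3,x,1}\le\sqrt{n_0(\varepsilon)/N}+2\varepsilon$.

Changing one triple changes $\sum_x\epsilon_{3,x,1}$ by at most $2/N$. By McDiarmid's inequality, (6) and the choice of $N$, with probability at least $1-\eta$,

$$\epsilon_1+\epsilon_{2,1}\le\frac{\epsilon\sigma}{100t\kappa},\qquad \sum_x\epsilon_{3,x,1}\le2\varepsilon+\frac{\epsilon\sigma}{100t\kappa}.$$

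Then Lemma 8 applies, and $2\delta_0+t\delta\le0.6\epsilon$.

Expand $p_{\hat\theta}(u)$ by writing each of its $t+2$ factors as the true factor plus an error. Consider a term with errors in $i$ end slots and $j$ operator slots. By (9) and claim 3 of Lemma 6, its absolute value summed over $u$ is at most $\delta_0^i\delta^j$. Therefore

$$\sum_{u\in[n]^t}|p_{\hat\theta}(u)-\Pr[u]|\le(1+\delta_0)^2(1+\delta)^t-1\le e^{0.6\epsilon}-1\le\epsilon. \qquad∎$$

### I.4 Supporting Lemmas for Theorem 3

We first show that $L$ observations nearly erase the effect of the starting state.

**Lemma 9 (Forgetting).** *If $a=\mu_{z_a}$ is a probability law, then*

$$\sum_{u\in[n]^L}a(u)\sum_{v\in[n]^L}|a(v\mid u)-\nu(v\mid u)|\le\sigma^{-1}e^{-L/(64\kappa^2)} .$$

*Proof.* On the strings of length $2L$ with $\nu>0$, put $f=\sigma a/\nu$. By Lemma 6, $0\le f\le1$. For a prefix $h$ with $\nu(h)>0$, let $\mathbb E_h$ denote expectation under $\nu$ given $h$. Set

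$$f_h=\mathbb E_hf=\sigma a(h)/\nu(h),\qquad \Delta_h=\mathbb E_h|f-f_h| .$$

The quantity to be bounded equals $\sigma^{-1}\sum_{|u|=L}\nu(u)\Delta_u$.

Apply Condition 2 to $z=W_h(\sigma z_a-f_hz_\nu)$, for which $\mu_z(v)=\sigma a(hv)-f_h\nu(hv)$. We have $\|z\|_*\ge\nu(h)\Delta_h$ and $\|Fz\|_1\ge\|z\|_*/\kappa$. Hence

$$\sum_x\nu(x\mid h)\,|f_{hx}-f_h|\ge\Delta_h/\kappa. \tag{10}$$

Define the potential

$$\Psi_h=\min_{\lambda\in[0,1]}\Big(\sqrt{\mathbb E_h(f-\lambda)_+}+\sqrt{\mathbb E_h(\lambda-f)_+}\Big).$$

Taking $\lambda=f_h$ gives $\Psi_h^2\le2\Delta_h$. For every $\lambda$ we have $\Delta_h\le2\mathbb E_h|f-\lambda|$, so also $\Psi_h^2\ge\Delta_h/2$.

Fix $h$ and its minimizer $\lambda$, and draw $x$ from $\nu(\cdot\mid h)$. Let $Y=\mathbb E_{hx}(f-\lambda)_+$ and $Y'=\mathbb E_{hx}(\lambda-f)_+$, with means $\bar Y$ and $\bar Y'$. Put

$$g=\sqrt{\bar Y}-\mathbb E\sqrt Y,\qquad g'=\sqrt{\bar Y'}-\mathbb E\sqrt{Y'}.$$

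Using the same $\lambda$ at $hx$ shows that $\mathbb E\Psi_{hx}\le\Psi_h-g-g'$. By Cauchy–Schwarz,

$$(\mathbb E|Y-\bar Y|)^2\le\mathbb E\big(\sqrt Y-\sqrt{\bar Y}\big)^2\cdot\mathbb E\big(\sqrt Y+\sqrt{\bar Y}\big)^2\le2\sqrt{\bar Y}g\cdot4\bar Y\le8\Psi_h^3\,g,$$

and likewise for $Y'$. Since $f_{hx}-f_h=(Y-\bar Y)-(Y'-\bar Y')$, inequality (10) gives

$$\frac{\Psi_h^4}{4\kappa^2}\le\frac{\Delta_h^2}{\kappa^2}\le16\Psi_h^3(g+g').$$

Thus $\mathbb E\Psi_{hx}\le\big(1-\frac1{64\kappa^2}\big)\Psi_h$.

Finally, $\Delta_h\le1/2$ for every $h$. So $\Psi_\emptyset\le1$ and $\Delta_u\le\sqrt{\Delta_u/2}\le\Psi_u$. Iterating the contraction $L$ times proves the lemma. ∎

The next lemma bounds the Taylor remainder pointwise. This lets us compare the objective in (3) with the true likelihood, even though members of $\mathcal L$ can be negative.

**Lemma 10 (Envelope).** *Suppose $N\ge Cw^2k^2\kappa^2\sigma^{-4}n\Lambda$. With probability at least $1-\eta/3$ over the first $N$ windows:*

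1. *$\beta\le2C_0\sigma^{-2}\sqrt{n\Lambda/N}$;*
2. *some $q^*\in\mathcal L$ satisfies $|p-q^*|\le s$ pointwise;*
3. *$\|s\|_1\le\zeta$.*

*Proof.* Claim 1 follows from Cauchy–Schwarz and $N\ge n\Lambda$.

*Sampling errors.* By (6), $\epsilon_1,\epsilon_{2,1}\le2\sqrt{\Lambda/N}$. By Bernstein's inequality, each $x$ satisfies

$$|N_x/N-\nu(x)|\le C\big(\sqrt{\nu(x)\Lambda/N}+\Lambda/N\big),$$

and hence $\nu(x)\le C(N_x+\Lambda)/N$. Given the middle symbols, $(N/N_x)\hat P_{3,x,1}$ is the empirical distribution of $N_x$ independent draws from $P_{3,x,1}/\nu(x)$, whenever $N_x>0$. Applying (6) to it and using the triangle inequality,

$$\epsilon_{3,x,1}\le C\big(\sqrt{N_x\Lambda}+\Lambda\big)/N .$$

These bounds fail with total probability at most $(3n+2)e^{-\Lambda}\le\eta/3$. When they hold, Lemma 8 applies. Moreover $\delta,\delta_0\le C(\kappa/\sigma)\sqrt{n\Lambda/N}\le1/(w+2)$.

*The radii bound the parameter errors.* By claim 1 of Lemma 6 and (7),

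$$\|B_xz\|_2\le\|B_xz\|_*\le\sigma^{-1}\|Fz\|_2\,\nu(x)\le2\sigma^{-1}\nu(x)\|z\|_2 .$$

Then (8) and $\nu(x)\le\sqrt{\nu(x)}$ give

$$\|\hat B_x-B_x\|_2\le C\sigma^{-2}\big(\epsilon_{3,x,1}+\sqrt{\nu(x)\Lambda/N}\big)\le\beta_x$$

once $C_0$ is large enough. Similarly $\|b_\infty\|_2\le1.002\kappa\le1.002/\sigma$. So both end vectors have Euclidean error at most $C\sigma^{-2}\sqrt{\Lambda/N}$. This is at most $\beta$, because $\sum_x\sqrt{N_x}\ge\sqrt N$.

*Claim 2.* Expand $p=p_\theta$ by writing each factor as its estimate plus an error. The terms are indexed by the set $I$ of slots holding an error. The terms with $|I|\le r$ sum to the degree-$r$ Taylor polynomial at $\hat\theta$, which is a member $q^*$ of $\mathcal L$. By submultiplicativity, each remaining term has absolute value at most $s_I(u)$.

*Claim 3.* By (9) and Lemma 6,

$$\sum_x\|\hat B_xz\|_*\le(1+\delta)\|z\|_*,\qquad |\hat b_\infty^{\mathsf T}z|\le(1+\delta_0)\|z\|_*,\qquad \|\hat b_1\|_*\le1+\delta_0 .$$

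Consider a run of slots. Its product has at most $k$ columns, and its spectral norm is at most the sum of their Euclidean norms. Each coordinate vector has $\|\cdot\|_*$-norm at most $1.002\kappa$. So the spectral norm, summed over the symbols in the run, is at most

$$1.002\,k\kappa\,\big(1+\tfrac1{w+2}\big)^{w+2}\le K .$$

The sum of $s_I(u)$ over $u$ factors over the slots of $I$ and at most $|I|+1$ runs. Hence $\|s_I\|_1\le K^{|I|+1}\beta^{|I|}$. By claim 1 and the assumption on $N$, we have $(w+2)K\beta\le1/2$. Therefore

$$\|s\|_1\le K\sum_{j>r}\big((w+2)K\beta\big)^j\le\zeta. \qquad∎$$

For the running time we use the following row-sampling theorem [13, 14]. Given a matrix $A$ with $\ell$ columns and $\xi,\eta'\in(0,1)$, a randomized algorithm selects and positively rescales $\mathrm{poly}(\ell,1/\xi,\log(1/\eta'))$ rows of $A$ to form a matrix $A'$. It runs in time polynomial in these quantities and the size of $A$. With probability at least $1-\eta'$, the norms $\|A'a\|_1$ and $\|Aa\|_1$ are within a factor $1+\xi$ of each other for all $a$.

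**Lemma 11 (Computation).** *With probability at least $1-\eta/3$, Steps 2–6 take time polynomial in $n,k,w,N,\log(1/\eta)$ and (2) holds. Prefix probabilities of $Q$ can be computed in time polynomial in $n,k,w$.*

*Proof.* Compute $B_ub_1$ at the parameter $\hat\theta+\vartheta$ as a vector of polynomials in $\vartheta$, discarding monomials of degree above $r$. Its coefficients form a vector $\phi(u)\in\mathbb R^{kD}$, and $\phi(ux)=M_x\phi(u)$ for explicit matrices $M_x$. Every $q\in\mathcal L$ has the form $q(u)=a^{\mathsf T}\phi(u)$. Its prefix sums are $q(h)=a^{\mathsf T}(\sum_xM_x)^{w-|h|}\phi(h)$, which handles Step 6.

To evaluate $s(u)$, compute the norms of the $O(w^2)$ possible runs. Then sum over $I$ by dynamic programming on the last slot of $I$ and on $\min\{|I|,r+1\}$.

For Step 4, put $\xi=1/(8wN)$. We construct weights $\omega_j$ on $[n]^j$ such that $\sum_h\omega_j(h)|a^{\mathsf T}\phi(h)|$ is within a factor $(1+\xi)^j$ of $\sum_{h\in[n]^j}|a^{\mathsf T}\phi(h)|$ for all $a$. Start with weight 1 on the empty string. Given $\omega_j$, give each $hx$ the weight $\omega_j(h)$. This preserves the approximation, because $a^{\mathsf T}\phi(hx)=(M_x^{\mathsf T}a)^{\mathsf T}\phi(h)$. Then apply row sampling to the weighted rows with $\eta'=\eta/(3w)$. Setting $\omega=(1+\xi)^w\omega_w$ gives (2).

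Program (3) maximizes a concave function over a ball of the explicit norm $\|\cdot\|_\omega$ on $\mathcal L$. All radii are at least $1/N$, so $s\ge s_0:=N^{-(w+2)}$ everywhere. Let $q^\circ$ be optimal, and let $q'\in\mathcal L$ satisfy $\|q'\|_\omega\le s_0$. Then $|q'|\le s$ pointwise. So $(1-\frac1{2N})q^\circ+\frac1{2N}q'$ is feasible and loses at most $-N\ln(1-\frac1{2N})\le1$ in objective value.

Thus the acceptable solutions contain a $\|\cdot\|_\omega$-ball of radius $s_0/(2N)$, and the feasible radius is at most $2(1+\zeta)$. Orthonormalize the weighted rows on the support of $\omega$. In these coordinates $\|\cdot\|_\omega$ is within a polynomial factor of the Euclidean norm. The ellipsoid method therefore finds $\hat q$ in polynomial time. ∎

**Lemma 12 (Likelihood).** *Fix the outcome of Steps 1–4, and suppose that (2) and the conclusions of Lemma 10 hold. Put*

$$\alpha=\frac{D\ln(5DN)+\ln(3/\eta)+1}{N},\qquad \rho=\alpha+\zeta,$$

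*and suppose $\rho\le1/20$. Then $H^2(p,Q)\le48\rho$ with probability at least $1-\eta/3$.*

*Proof.* We have $\|q^*\|_1\le1+\zeta$, so $q^*$ is feasible in (3). Also $q^*+s\ge p$. Therefore

$$\sum_i\ln\frac{\hat q(X_i)+s(X_i)}{p(X_i)}\ge-1,\qquad \|\hat q\|_1\le(1+1/N)(1+\zeta)\le1+2\rho. \tag{11}$$

*Brackets.* By Auerbach's lemma, $\mathcal L$ has a basis $(f_j)$ with $\|f_j\|_1=1$ in which every coefficient of $q$ is at most $\|q\|_1$ in absolute value. Put $\bar f=\frac1{DN}\sum_j|f_j|$, so that $\|\bar f\|_1\le1/N$.

Given $q\in\mathcal L$ with $\|q\|_1\le2$, round its coefficients toward zero to multiples of $1/(DN)$, obtaining $q'$. Set $g=(q'+\bar f)_++s$. Then

$$q_++s\le g\le q_++s+2\bar f .$$

There are at most $(5DN)^D$ such functions $g$, and this family does not depend on $X_1,\dots,X_N$.

Let $\mathcal A(g)=\sum_u\sqrt{p(u)g(u)}$. By Markov's inequality,

$$\Pr\Big[\prod_i\sqrt{g(X_i)/p(X_i)}\ge e^{-1/2}\Big]\le e^{1/2}\mathcal A(g)^N .$$

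Take a union bound over the $g$ with $\mathcal A(g)<1-\alpha$. By (11), with probability at least $1-\eta/3$ the function $g$ attached to $\hat q$ has $\mathcal A(g)\ge1-\rho$.

*The negative part is small.* We have $\|g-\hat q_+\|_1\le2\rho$, so $\|g\|_1\le1+4\rho$. Hence

$$H^2(p,g)=1+\|g\|_1-2\mathcal A(g)\le6\rho .$$

Cauchy–Schwarz gives $\|g\|_1\ge\mathcal A(g)^2\ge1-2\rho$. It follows that $\|\hat q_+\|_1\ge1-4\rho$ and $\|\hat q_-\|_1\le6\rho$. So $Z=\sum_u\hat q(u)$ lies in $[1-10\rho,\,1+2\rho]$, and in particular $Z>0$.

*Rounding.* We claim that $ZQ(h)\le\hat q(h)_+$ for every prefix $h$. This holds for the empty prefix. Suppose it holds for $h$. If $Q(h)=0$, it holds trivially for every $hx$. Otherwise

$$\sum_y\hat q(hy)_+\ge\hat q(h)\ge ZQ(h)>0,$$

and the definition of $Q$ gives $ZQ(hx)\le\hat q(hx)_+$.

Thus $\|ZQ-\hat q_+\|_1=\|\hat q_+\|_1-Z=\|\hat q_-\|_1$. It follows that $\|Q-g\|_1\le10\rho+6\rho+2\rho=18\rho$. Finally,

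$$H^2(p,Q)\le2H^2(p,g)+2\|g-Q\|_1\le48\rho. \qquad∎$$

### I.5 Proof of Theorem 3

*First step: the window law.* Since $k\kappa\Phi\ge1$, the assumption on $N$ implies the hypothesis of Lemma 10. By claim 1 of that lemma and the second term in the bound on $N$,

$$\big((w+2)K\beta\big)^2\le c\,(k\kappa\Phi)^{-2/(r+1)},$$

where $c$ can be made as small as we like by increasing $C$. So $\zeta\le10^{-6}/\Phi$. Since $D=O((nk^2)^r)$ and $k\le n$, the first term in the bound on $N$ gives $\alpha\le10^{-6}/\Phi$. By Lemmas 10–12, with probability at least $1-\eta$ the running time is as claimed and

$$H^2(p,Q)\le10^{-4}/\Phi. \tag{12}$$

*Second step: one block.* Consider any block after the first. Write the history before it as $h'u$, with $|u|=L$. The law $a$ of the future given $h'$ equals $\mu_z$ for $z=W_{h'}z_1/\Pr[h']$. The true conditional law of the block is $a(\cdot\mid u)$. Write $Q(\cdot\mid u)$ for the conditional law used in Section 3.2. Then

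$$H^2\big(a(\cdot\mid u),Q(\cdot\mid u)\big)\le2\|a(\cdot\mid u)-\nu(\cdot\mid u)\|_1+2H^2\big(\nu(\cdot\mid u),Q(\cdot\mid u)\big).$$

Given $h'$, Lemma 9 bounds the expectation of the first term by $2\sigma^{-1}e^{-L/(64\kappa^2)}$.

The second term depends only on $u$. The marginal law of $u$ is at most $\Gamma\nu$: it equals $\nu$ in the stationary case, and claim 1 of Lemma 6 applies in general. On $2L$ symbols, $\nu$ is the marginal of $p$ on positions $2,\dots,w$. So by (5), the second term has expectation at most $8\Gamma H^2(p,Q)$.

The first block contributes $H^2(p,Q)$, which is within the same bound.

*Third step: all blocks.* At most $\lceil t/L\rceil$ blocks cover the first $t$ symbols. By (12) and the choice of $L$, the quantity $\mathcal H$ in Lemma 7 satisfies

$$\mathcal H\le\lceil t/L\rceil\Big(2\sigma^{-1}e^{-L/(64\kappa^2)}+8\Gamma H^2(p,Q)\Big)\le\frac{\epsilon^2}{200}+\frac{8\epsilon^2}{10^4}\le\frac{\epsilon^2}{100}.$$

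Lemma 7 bounds the $L_1$ error on these blocks by $0.4\epsilon+0.1\epsilon^2\le\epsilon$. Marginalizing to the first $t$ symbols cannot increase it. ∎

## Appendix II: Hard Instances and Proof of Theorem 5

Notation introduced in this appendix is local to it.

Consider a $k$-state machine that draws a symbol and a next state jointly at each step. It is an RR-HMM whose hidden state is the pair (symbol, next state). The columns of $R$ are these joint laws, $S$ reads off the next state, and $O$ reads off the symbol. The columns of $F=OR$ are the emission laws of the $k$ states. Since $\|R\|_1=1$, claim 4 of Lemma 6 shows that any $\kappa\ge\sqrt k/\sigma_k(F)$ satisfies the inequality in Condition 2.

We use Fano's inequality in the following standard form. There is a set of at least $e^{n'/8}$ vectors in $\{\pm1\}^{n'}$ with pairwise Hamming distance at least $n'/4$. Suppose the processes indexed by this set have pairwise $L_1$ distance above $2\epsilon$ at horizon $t$, and pairwise KL divergence at most $\Delta$ per sample. If $n'\ge C$, then a successful learner needs at least $cn'/\Delta$ samples.

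### II.1 Triples

Put $n'=n-13$, $\alpha=20\sigma$, $\gamma=7/\kappa$ and $\lambda=C_1\epsilon/t$, for a large constant $C_1$. We take $\epsilon$ small enough that $t\lambda\le1$.

The states are $\mathsf S,\mathsf A,\mathsf B,\mathsf C_\pm,\mathsf D_\pm$. There is one start symbol $\langle q\rangle$ for each state $q$. There are also six symbols $\mathsf a,\mathsf b,\mathsf c_\pm,\mathsf d_\pm$ and $n'$ *light* symbols. For $v\in\{\pm1\}^{n'}$, the machine starts in $\mathsf S$ and behaves as follows.

- $\mathsf S$ emits a uniform start symbol $\langle q\rangle$ and moves to $q$. The exception is $\langle\mathsf B\rangle$, which leads to $\mathsf B$ with probability $\alpha$ and to $\mathsf A$ otherwise.
- With probability $1/2$, $\mathsf A$ emits $\mathsf a$ and moves to $\mathsf B$. Otherwise it emits a uniform light symbol and moves to $\mathsf C_+$ or $\mathsf C_-$ with equal probability.
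- With probability $1/2$, $\mathsf B$ emits $\mathsf b$ and stays. Otherwise it emits a uniform light symbol $y$, and then moves to $\mathsf C_{v_y}$ with probability $\lambda$ or else stays.
- $\mathsf C_\pm$ emits $\mathsf c_\pm$ with probability $(1+\gamma)/2$ and $\mathsf c_\mp$ otherwise. It then moves to $\mathsf D_\pm$.
- $\mathsf D_\pm$ emits $\mathsf d_\pm$ forever.

*Conditioning.* The matrix $F$ is block diagonal with respect to the groups $\{\mathsf S\}$, $\{\mathsf A,\mathsf B\}$, $\{\mathsf C_\pm\}$, $\{\mathsf D_\pm\}$. Its blocks have smallest singular values at least $1/\sqrt7$, $1/2$, $\gamma$ and $1$. So $\sqrt7/\sigma_7(F)\le\kappa$.

The nonzero columns of $7G$ form a block diagonal matrix for the same groups. Its only block other than an identity is $\begin{pmatrix}1&1-\alpha\\0&\alpha\end{pmatrix}$, whose smallest singular value is at least $\alpha/\sqrt2$. Hence

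$$\sigma_7(P_{2,1})\ge\frac17\min\Big\{\frac1{\sqrt7},\ \frac{\alpha}{2\sqrt2},\ \gamma\Big\}\ge\sigma .$$

*Triples are close.* The only triple probabilities that depend on $v$ are

$$\Pr[\langle\mathsf B\rangle,y,\mathsf c_\pm]=\frac{1-\alpha+\alpha\lambda(1\pm\gamma v_y)}{28n'} .$$

Since $\alpha\le1/2$, the $\chi^2$ divergence between any two triple laws is at most $(\alpha\lambda\gamma)^2$. The same bound holds for the KL divergence.

*Long sequences are far apart.* Let $v$ and $v'$ differ on a set $J$ with $|J|\ge n'/4$. Consider the event that the sequence begins with $\langle\mathsf A\rangle\,\mathsf a$ and contains consecutive symbols $y,\mathsf c_\pm,\mathsf d_{v_y}$ for some $y\in J$ and either sign. Under $v'$ it has probability zero. Under $v$ its probability is at least

$$\frac1{14}\cdot\frac14\cdot\big(1-(1-\lambda/2)^{t-4}\big)\ge c\,t\lambda,$$

which exceeds $2\epsilon$ for large $C_1$. Fano's inequality gives $N\ge cn'/(\alpha\lambda\gamma)^2$. This is part (a). ∎

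### II.2 Short Windows

Put $\gamma=2/\kappa\le1/2$. The hidden state is a uniform initial sign that flips with probability $\lambda\le1/4$ at each step. Each observation equals the state with probability $(1+\gamma)/2$ and its negative otherwise.

This HMM is stationary. We have $\sigma_2(F)=\gamma$ and $\sigma_2(P_{2,1})=\gamma^2(1-2\lambda)/2\ge\kappa^{-2}$, so Condition 2 holds. We compare $\lambda=0$ with $\lambda=C_1\epsilon/t$.

Let $p_\lambda$ be the window law, and let $p^h$ be the window law given the hidden path $h$. Then $p_\lambda=(1-\tau)p_0+\tau\bar p$, where $\tau\le w\lambda$ and $\bar p$ is a mixture of laws $p^h$. Also $p_0\ge\frac12p^{(+,\dots,+)}$. By convexity,

$$\chi^2(p_\lambda\|p_0)\le\tau^2\max_h\sum_u\frac{p^h(u)^2}{p_0(u)}\le2(w\lambda)^2\Big(1+\frac{4\gamma^2}{1-\gamma^2}\Big)^w\le2(w\lambda)^2e^{24w/\kappa^2}.$$

At horizon $t$, sum the first $\lfloor t/3\rfloor$ observations and the last $\lfloor t/3\rfloor$ observations. Consider the event that the product of these two sums is at most zero. Suppose the hidden state is constant on one of the two segments. By Hoeffding's inequality and $t\ge C\kappa^2\ln(1/\epsilon)$, the sum over that segment has the sign of the state with probability at least $1-\epsilon$.

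So the event has probability at most $2\epsilon$ when $\lambda=0$. When $\lambda=C_1\epsilon/t$, there is exactly one flip, lying between the two segments, with probability at least $c\,t\lambda$. The event then has probability at least $c\,t\lambda(1-2\epsilon)>4\epsilon$ for large $C_1$.

A successful learner therefore distinguishes the two processes. Pinsker's inequality forces $N\chi^2(p_\lambda\|p_0)\ge2/9$. This is part (b). ∎

### II.3 Arbitrary Windows

Put $n'=\lfloor(n-1)/2\rfloor$ and $\gamma=C_1\epsilon/\sqrt t\le1/2$. Let the observations be independent. One symbol has probability $1/2$, and the symbols $(y,\pm)$ for $y\in[n']$ have probabilities $(1\pm\gamma v_y)/(4n')$. Condition 2 holds with $k=1$, $\sigma=1/4$ and $\kappa=2$. The KL divergence per symbol between any two such processes is $O(\gamma^2)$.

Let $v$ and $v'$ differ in at least $n'/4$ places. Condition on a length-$t$ sequence with its signs erased; this has the same law under both. Let $j$ count the positions whose index $y$ has $v_y\ne v'_y$. Since $\mathbb Ej\ge t/8$ and $j\le t$, we have $j\ge t/16$ with probability at least $1/15$.

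The conditional $L_1$ distance equals that between $j$ tosses of two coins with biases $\pm\gamma$. By the standard binomial estimate, it is at least $c\min\{1,\gamma\sqrt j\}$. So the two laws are more than $2\epsilon$ apart when $C_1$ is large and $\epsilon$ is small. Fano's inequality shows that at least $cn'/\gamma^2$ symbols are needed. This is part (c). ∎
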